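# Asymptotically Exact Linear Relaxations for the Split Delivery Vehicle Routing Problem with Time Windows and Random Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for the Split Delivery Vehicle Routing Problem with Time Windows (SDVRPTW) take their lower bounds from two-index or path-based relaxations. We study when such bounds become exact on large instances. Customers are drawn independently from a fixed distribution with bounded data, the vehicle capacity is fixed, and the fleet is unlimited. We introduce quantity-matching constraints and prove that the resulting path-based relaxation has a gap of $o(n)$ on $n$ customers, almost surely and for every distribution. A compact flow relaxation without vehicle indices has the same guarantee if the data are integer or satisfy a generic continuity condition. Its size is almost linear in the number of arcs. For integer demands not exceeding the capacity, no weaker system of constraints on the deliveries to single customers works for all capacities and distributions. For such demands, the worst asymptotic ratio between the optimum and the standard path-based bound is exactly $3/2$. Both negative results persist when capacity cuts and all valid arc inequalities around a small constant fraction of the customers are added, and when exponentially many nodes are explored by branching on arcs and visits.

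*Key words:* Vehicle routing problem, split delivery, time windows, linear relaxation, probabilistic analysis

## 1. Introduction

A customer who is visited once receives a known quantity, so planning amounts to choosing routes. With *split deliveries*, the quantities carried by different routes must also fit together. This can halve the routing cost (Archetti *et al.*, 2006), but it makes good lower bounds harder to obtain.

The *Split Delivery Vehicle Routing Problem* goes back to Dror and Trudeau (1990). For its extension with time windows (SDVRPTW), Desaulniers (2010) proposed a path-based formulation whose columns specify delivery quantities. Archetti *et al.* (2011) strengthened it with further cuts. Balster *et al.* (2023) developed a family of route formulations that differ in the number of quantities they distinguish. Bianchessi and Irnich (2016) instead combined a relaxed two-index model with feasibility checks and with path-matching constraints, which forbid configurations of several routes. Munari and Savelsbergh (2022) later gave exact compact models without vehicle or visit indices.

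The search for a useful compact model motivates the work of Bianchessi and Irnich, and it is our starting point. For unsplit deliveries there is a precise sense in which a formulation is strong: Bramel and Simchi-Levi (1997) proved that the relative gap of the set covering relaxation vanishes on random instances. We know of no such guarantee for the SDVRPTW. In computations, branch-and-price also loses much of its usual advantage once deliveries may be split (Munari and Savelsbergh, 2020).

In this paper, we identify what is needed for such a guarantee. The standard demand constraint only asks that a customer receive enough on average. We require that the visits to each customer can be sorted into combinations that each cover the demand. For independent customers from a fixed distribution with bounded data, a fixed capacity, and an unlimited fleet, we prove three results.

(i) These *quantity-matching constraints* make the path-based bound asymptotically exact for every distribution. An almost linear-size flow relaxation achieves the same for integer data and under a continuity condition (Theorem 4.4).

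(ii) For integer demands not exceeding the capacity, the constraints are also necessary among systems that restrict the deliveries to each customer separately. Local inequalities in the arc variables cannot replace them, however many routes they take into account (Theorem 4.9).

(iii) For demands not exceeding the capacity, the worst asymptotic ratio of the standard path-based bound is exactly $3/2$ (Theorem 4.10).

Several ingredients have precedents. Mingozzi and Roberti (2018) match patterns on both sides of a fixed charge transportation problem. Our networks use arc flows as in Valério de Carvalho (1999) and time buckets as in Dash *et al.* (2012). Price functions like ours appear in stochastic bin packing (Rhee and Talagrand, 1989), large cooperative games (Kaneko and Wooders, 1986), and graphon tilings (Hladký *et al.*, 2021).

Section 2 defines the problem and the random model. Section 3 presents the relaxations, Section 4 analyzes them, and Section 5 concludes.

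## 2. Problem Definition

Let $N=\{1,\dots,n\}$ be the customers, and let $0$ and $n+1$ represent the depot. Customer $i$ has a demand $d_i\ge0$ and a time window $[e_i,l_i]$. Customers without demand need not be visited. Travel costs $c_{ij}$ and travel times $t_{ij}$ are nonnegative and satisfy the triangle inequality. They may be asymmetric, and $t_{ij}$ includes a constant service time at $i$.

As in Bianchessi and Irnich (2016), the customer windows have been tightened so that the depot window can be ignored. The arc set $A$ contains the arcs between the depot and the customers, and all pairs of distinct customers with $e_i+t_{ij}\le l_j$. Vehicles have capacity $Q$. Their number is unlimited, except in Corollary 4.6.

A *walk* is a sequence $(i_1,\dots,i_k)$ of customers in which consecutive entries differ. Its cost includes the two depot arcs. It is *time-feasible* if there are times $T_a\in[e_{i_a},l_{i_a}]$ with $T_a+t_{i_ai_{a+1}}\le T_{a+1}$. A *route* is a time-feasible walk without repetitions, and a *direct trip* is a route with one customer. The SDVRPTW asks for routes and deliveries that meet all demands within the capacity at minimum cost $w^*$.

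We use three standard properties. The first follows from the triangle inequality and the second from the max-flow min-cut theorem.

**Property 1.** Deleting visits from a time-feasible walk preserves feasibility and does not increase its cost.

**Property 2.** A list of walks can deliver all demands if and only if every set $S$ of customers meets at least $d(S)/Q$ walks, where $d(S)=\sum_{i\in S}d_i$. If $Q$ and the demands are integer, the deliveries can be chosen integer.

**Property 3.** If $Q$ and the demands are integer, some optimal solution is *regular*: its deliveries are positive integers that add up exactly to the demands, and any two routes share at most one customer (Dror and Trudeau, 1990; see Bianchessi and Irnich, 2016, Section 2).

*Random instances.* Let $(\Omega,\mu)$ be a probability space of possible customers. Demands, windows, and depot costs are measurable functions on $\Omega$. Costs and travel times between customers are measurable functions on $\Omega^2$. Demands and costs are bounded, and all windows lie in $[0,H]$ with $H>0$. We write $\mu$ for this whole model, including the fixed capacity $Q$.

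The $n$th instance consists of the first $n$ of the independent draws $\omega_1,\omega_2,\dots$ from $\mu$. A subscript $n$ refers to this instance. A lower bound $w_n$ is *asymptotically exact* if $(w_n^*-w_n)/n\to0$ almost surely.

Let $C(X)$ be the optimal cost for a finite list $X$ of customers. It is measurable, since there are countably many lists of routes. Let $\rho$ bound the cost of serving one customer by direct trips. Then

$$C(X)\le C(X\cup X')\le C(X)+C(X'),\qquad C(X)\le\rho|X|, \tag{1}$$

where unions keep multiplicities. By subadditivity,

$$\gamma=\lim_{n\to\infty}\mathbb E[w_n^*]/n=\inf_n\mathbb E[w_n^*]/n$$

exists.

**Definition 2.1.** *For $\theta\ge0$, let $\mu^\theta$ arise from $\mu$ by replacing every deadline $l$ by $l+\theta$ and every demand $d$ by $\max\{d-\theta,0\}$. Let $\gamma^\theta$ be its constant. We call $\mu$ stable if $\gamma^\theta\to\gamma$ as $\theta\downarrow0$.*

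## 3. Quantity-Matching Relaxations

Section 3.1 adds quantity matching to the path-based formulation. Section 3.2 expresses the same requirement through network flows.

### 3.1. Path-Based Formulation

A *loaded route* $r$ is a route with quantities $q_{ir}\in(0,d_i]$ at its customers, whose sum is at most $Q$. We put $q_{ir}=0$ for the other customers and denote the cost by $c_r$. The standard relaxation is

$$w^P=\inf\Big\{\sum_r c_r\lambda_r:\ \sum_r q_{ir}\lambda_r\ge d_i\ \ (i\in N),\ \ \lambda\ge0\Big\}. \tag{2}$$

Here and below, only finitely many variables may be nonzero. Apart from additional valid inequalities, (2) is the relaxation of Desaulniers (2010).

A *cover* of customer $i$ is a finite multiset of positive quantities with sum at least $d_i$. Let $u_q$ be the multiplicity of $q$ in the cover $u$, and let the variable $\xi_{iu}$ select this cover for $i$. The *quantity-matching relaxation* is

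$$w^M=\inf\ \sum_r c_r\lambda_r \tag{3a}$$

$$\text{s.t.}\quad\sum_{r:\,q_{ir}=q}\lambda_r\ \ge\ \sum_u u_q\,\xi_{iu}\qquad i\in N,\ q>0 \tag{3b}$$

$$\sum_u\xi_{iu}=1\qquad i\in N \tag{3c}$$

$$\lambda,\xi\ge0. \tag{3d}$$

Constraints (3c) choose a mixture of covers for every customer. Constraints (3b) require the routes to supply each quantity as often as this mixture uses it.

If $Q$ and the demands are integer, we may keep only integer quantities. By Property 3, the resulting bound lies between $w^M$ and $w^*$. The *visit vector* $v^i\in\mathbb R^{d_i}$ has the entries $v^i_q=\sum_{r:q_{ir}=q}\lambda_r$. Then (2) requires $v^i\in\mathcal P_{d_i}$ and (3) requires $v^i\in\mathcal K_{d_i}$, where

$$\mathcal P_d=\Big\{v\in\mathbb R^d_+:\sum_{q=1}^d qv_q\ge d\Big\},\qquad \mathcal K_d=\operatorname{conv}(\mathcal P_d\cap\mathbb Z^d).$$

Both sets are polyhedra and are closed under increasing coordinates.

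**Proposition 3.1.** *Every instance satisfies $w^P\le w^M\le w^*$. If all demands are at most $Q$, then $w^M\le\frac32w^P$.*

*Proof.* Multiplying (3b) by $q$ and summing gives the constraints of (2). Every SDVRPTW solution yields an integer solution of (3). This proves the first statement.

Now let $\lambda$ be feasible for (2). The delivery vectors of a route form a polytope. At its vertices, at most one customer $i$ receives a quantity strictly between $0$ and $d_i$. We decompose each loaded route into vertices and delete visits without delivery. We may therefore assume that each route has at most one partial delivery.

For a full delivery of $r$ to $i$, give weight $\lambda_r$ to the cover $\{d_i\}$. For a partial delivery, let $a=q_{ir}/d_i$ and $k=\lceil1/a\rceil$. Give weight $\lambda_r/k$ to the cover consisting of $k$ copies of $q_{ir}$. Also add a full direct trip to $i$ with weight $\lambda_r(a-1/k)$, and give the same weight to the cover $\{d_i\}$.

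Constraints (3b) now hold. The covers of a customer with $d_i>0$ have total weight $\sum_r\lambda_rq_{ir}/d_i\ge1$ and can be scaled down to satisfy (3c). Customers without demand use the empty cover.

We have $0\le a-1/k<1/2$, because either $k=2$ and $a<1$, or $a<1/2$. By Property 1, the direct trips added for $r$ cost at most $\lambda_rc_r/2$. □

**Example 3.2.** Let $d=6$, and let $v$ have the nonzero entries $v_2=1$ and $v_3=v_5=1/2$. This vector satisfies every Chvátal–Gomory cut

$$\sum_q\lceil aq\rceil v_q\ge\lceil ad\rceil\qquad a>0 \tag{4}$$

of the demand constraint. Indeed, both sides increase by $6$ when $a$ increases by $1$. Just to the right of $a=0,\frac16,\dots,\frac56$, the nondecreasing left-hand side equals $2,\,2,\,3,\,4.5,\,5.5,\,6$.

On the other hand, every cover satisfies

$$2u_1+2u_2+3u_3+4u_4+4u_5+6u_6\ge6.$$

A left-hand side below $6$ permits only one delivery of at most $5$, or two deliveries of at most $2$ and $3$. The vector $v$ gives $5.5$, so $v\notin\mathcal K_6$.

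### 3.2. Compact Formulation

Fix a positive integer $p$ and a time step $\tau>0$. We measure loads in units of $Q/p$ and round all data down:

$$\hat d_i=\lfloor pd_i/Q\rfloor,\qquad \hat e_i=\lfloor e_i/\tau\rfloor,\qquad \hat l_i=\lfloor l_i/\tau\rfloor,\qquad \hat t_{ij}=\lfloor t_{ij}/\tau\rfloor.$$

The *vehicle network* has a source $0$ and a sink $n+1$. For each customer $i$, each integer time $T\in[\hat e_i,\hat l_i]$, and each load $L\in\{0,\dots,p\}$, it has states $(i,T,L)^-$ and $(i,T,L)^+$. Its arcs are

(i) depot arcs $0\to(i,\hat e_i,p)^-$ and $(i,T,L)^+\to n+1$, with costs $c_{0i}$ and $c_{i,n+1}$;

(ii) delivery arcs $(i,T,L)^-\to(i,T,L-q)^+$ for $1\le q\le L$, with cost $0$ and label $(i,q)$;

(iii) travel arcs $(i,T,L)^+\to(j,\max\{\hat e_j,T+\hat t_{ij}\},L)^-$ for $(i,j)\in A$, with cost $c_{ij}$, whenever the head exists.

The *cover network* of customer $i$ has the vertices $0,\dots,\hat d_i$. For each vertex $b<\hat d_i$ and each $q\in\{1,\dots,p\}$, it has an arc labeled $q$ from $b$ to $\min\{b+q,\hat d_i\}$. All these networks are acyclic. The compact relaxation is

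$$w^F=\min\ \sum_a c_af_a \tag{5a}$$

$$\text{s.t.}\quad f\text{ is a nonnegative flow from }0\text{ to }n+1\text{ in the vehicle network} \tag{5b}$$

$$\varphi^i\text{ is a nonnegative unit flow from }0\text{ to }\hat d_i\text{ in the cover network}\qquad i\in N \tag{5c}$$

$$\sum_{a\text{ labeled }(i,q)}f_a\ \ge\sum_{a\text{ labeled }q}\varphi^i_a\qquad i\in N,\ 1\le q\le p. \tag{5d}$$

Constraints (5d) take the place of (3b). A vehicle may return to a customer, since no elementarity condition is imposed.

We say that the data are *integer* if the capacity, demands, windows, and travel times are integer. Costs remain arbitrary. For a fixed model $\mu$, the choice $p=Q$, $\tau=1$ then gives $O(|A|)$ variables and constraints, with a constant that is polynomial in $Q$, $H$, and the largest demand. For general data we take $\tau=H/p^2$, which gives size $O(|A|p^4)$.

**Proposition 3.3.** *For all $p$ and $\tau$, we have $w^F\le w^*$. For integer data and $p=Q$, $\tau=1$, the integer optimum of (5) equals $w^*$.*

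*Proof.* By Property 2, the routes of an optimal solution can deliver exactly $\hat d_i$ units to each $i$, in integer amounts and with capacity $p$. Delete the visits without delivery. Rounding each service time $T$ to $\lfloor T/\tau\rfloor$ gives a feasible schedule for the rounded data. Each route, with its earliest such schedule, is thus a path in the vehicle network. The deliveries to $i$ form a path in its cover network. This is an integer solution of cost at most $w^*$.

In the second case no rounding occurs. An integer solution decomposes into time-feasible walks that meet all demands, and Property 1 turns them into routes. □

## 4. Probabilistic Analysis

Section 4.1 constructs customer prices that certify the optimal cost up to $o(n)$. Section 4.2 shows that both new relaxations reach this certificate. Section 4.3 shows that weaker relaxations can miss it.

### 4.1. Preliminaries

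A *box* in $\Omega^k$ is a product $B_1\times\dots\times B_k$ of measurable sets. Every measurable subset of $\Omega^k$ can be approximated in $\mu^k$-measure by finite disjoint unions of boxes.

**Lemma 4.1.** *There is a measurable function $y:\Omega\to[0,\rho]$ with $\int y\,d\mu=\gamma$ such that, for every $k$,*

$$y(\omega_1)+\dots+y(\omega_k)\le C(\omega_1,\dots,\omega_k)\qquad\mu^k\text{-almost everywhere.} \tag{6}$$

*Proof.* For a nonnegative $\psi\in L^1(\mu)$, let $\Phi(\psi)$ be the expected optimal cost of a Poisson sample with intensity $\psi\,d\mu$. Intensities add under unions of independent samples. By (1), $\Phi$ is therefore monotone and subadditive, and $\Phi(\psi)\le\rho\|\psi\|_1$. Hence

$$\Gamma(\psi)=\lim_{s\to\infty}\Phi(s\psi)/s$$

exists and is monotone, subadditive, and positively homogeneous. A Poisson variable with mean $n$ differs from $n$ by at most $\sqrt n$ in expectation, so $\Gamma(1)=\gamma$.

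The map $\psi\mapsto\Gamma(\max\{\psi,0\})$ is sublinear on $L^1(\mu)$. By the Hahn–Banach theorem, it dominates a linear functional that takes the value $\gamma$ at the constant function $1$. This functional is nonnegative on nonnegative functions and has norm at most $\rho$. It is thus represented by a function $y$ with values in $[0,\rho]$, and

$$\int y\psi\,d\mu\le\Gamma(\psi)\qquad\text{for all }\psi\ge0. \tag{7}$$

Take a box $B=B_1\times\dots\times B_k$ of positive measure, and put $\psi=\sum_i\mathbf 1_{B_i}/\mu(B_i)$. A sample with intensity $s\psi\,d\mu$ consists of $k$ independent samples of expected size $s$, drawn from $B_1,\dots,B_k$. Group their first points, their second points, and so on. Solve each complete group optimally. The remaining points number $O(\sqrt s)$ in expectation and are served by direct trips. This shows $\Gamma(\psi)\le\mathbb E[C\mid B]$.

By (7), the function $C-\sum_iy(\omega_i)$ has a nonnegative integral over every box. It is bounded, so the same holds over every measurable set. This proves (6). □

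Inequality (6) concerns independent customers. A fractional solution, once scaled to integers, serves many identical copies of each customer. Such lists may form a null set, about which (6) says nothing. The next lemma closes this gap.

Call a walk *rationally feasible* if it is time-feasible for some rational upper bounds on its values $e$ and $t$ and some rational lower bounds on its values $l$. This holds for a time-feasible walk with integer data. It also holds for a walk with a schedule that satisfies all time constraints strictly.

**Definition 4.2.** *A multiple solution consists of a finite set $J$ of copies and a finite list of trips. Each copy $j$ inherits the data of an original $\omega_{o(j)}$. A trip is a sequence of copies whose sequence of indices $o(j)$ is a route or a rationally feasible walk. Together, the trips must be able to deliver the demands of all copies with capacity $Q$.*

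**Lemma 4.3.** *Almost surely, every multiple solution costs at least $\sum_{j\in J}y(\omega_{o(j)})$.*

*Proof.* We describe every violation by one of countably many finite lists of tests, and show that each list is passed with probability zero.

*Demands.* Call $a$ an *atom* if $\mu(d=a)>0$. There are countably many atoms. Consider an equation $\sum_im_id(\omega_i)=kQ$, with finitely many positive integers $m_i$ and an integer $k$. Given the other demands, it prescribes a single value for $d(\omega_i)$. Almost surely, therefore, every such equation that holds involves only atoms.

By Property 2, deliverability is described by finitely many inequalities of this form. Those that involve a non-atom are strict. We can thus raise each demand that is not an atom to a nearby rational number and preserve deliverability. Denote the resulting demands by $\bar d_j$.

*Tests.* Suppose that a multiple solution violates the claim. Choose rational upper bounds $\bar c$ on the costs of its arcs and rational lower bounds $\bar y_j$ on the prices, so that the sum of the $\bar c$ is still less than the sum of the $\bar y_j$. The copies pass the following tests:

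(i) $d\le\bar d_j$ and $y\ge\bar y_j$, for each copy $j$;

(ii) $c\le\bar c$, for each arc of each trip;

(iii) time-feasibility, for each trip whose originals form a route;

(iv) the individual rational bounds on $e$, $l$, and $t$, for each other trip.

There are countably many possibilities for $J$, the map $o$, the trips, and these numbers. Fix one of them. Note that *each single test concerns copies with pairwise different indices $o(j)$.*

Any points $(\omega'_j)_{j\in J}$ that pass all tests can be served by the given trips. By Property 1, they satisfy $C((\omega'_j)_{j\in J})<\sum_jy(\omega'_j)$. By Lemma 4.1, such points form a $\mu^J$-null set.

*Separating the copies.* Number the originals $1,\dots,k$. Let $E\subseteq\Omega^k$ be the set on which the points $\omega'_j=\omega_{o(j)}$ pass all tests, and suppose that $\mu^k(E)>0$. Let $\eta$ be the reciprocal of the number of tests. By approximation, there is a box $B_1\times\dots\times B_k$ of positive measure in which $E$ has conditional probability greater than $1-\eta$.

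Draw the points $\omega'_j$ independently, each from $\mu$ conditioned on $B_{o(j)}$. The arguments of any one test are distributed like the corresponding coordinates of a random point in the box. Each test therefore fails with probability less than $\eta$, and all tests are passed with positive probability. This is a contradiction, because the law of these points is absolutely continuous with respect to $\mu^J$. Hence $\mu^k(E)=0$. □

### 4.2. Asymptotic Exactness

**Theorem 4.4.** *In the random model of Section 2, $w_n^*/n\to\gamma$ almost surely. Moreover:*

*(a) Relaxation (3) is asymptotically exact for every $\mu$.*

*(b) If the data are integer, relaxation (5) with $p=Q$ and $\tau=1$ is asymptotically exact.*

*(c) If $\mu$ is stable, relaxation (5) with any $p=p_n\to\infty$ and $\tau=H/p^2$ is asymptotically exact. In particular, size $O(|A|\log n)$ suffices.*

*Proof.* Solve consecutive blocks of $k$ customers separately. The strong law of large numbers gives $\limsup w_n^*/n\le\mathbb E[w_k^*]/k$ for every $k$. It also applies to the prices. Almost surely, therefore,

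$$\limsup_n\frac{w_n^*}{n}\le\gamma=\lim_n\frac1n\sum_{i=1}^ny(\omega_i). \tag{8}$$

(a): Take a feasible solution of (3). On its finite support, (3) is a linear program with integer constraint coefficients. There is hence a rational solution of no greater cost. Let $b$ be a common denominator.

Make $b$ copies of every customer $i$, and assign the cover $u$ to $b\xi_{iu}$ of them. Take $b\lambda_r$ copies of each loaded route $r$. By (3b), the visits that deliver $q$ to $i$ can be distributed so that every copy of $i$ receives its cover. Surplus visits go to arbitrary copies of $i$. This is a multiple solution. Lemma 4.3 and division by $b$ give

$$\sum_{i=1}^ny(\omega_i)\le w^M_n\le w_n^*\qquad\text{for all }n,\text{ almost surely.}$$

Together with (8), this proves (a) and the convergence of $w_n^*/n$.

(b): Scale a rational optimum of (5) to integers and decompose its flows into paths. The paths of the cover networks are covers, and the paths of the vehicle network are rationally feasible walks. We conclude as in (a), using (5d) and Proposition 3.3.

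(c): Fix a rational $\theta>0$, and let $n$ be so large that $Q/p<\theta$ and $H/p<\theta$. A path in the cover network of $i$ represents deliveries of at least $\max\{d_i-\theta,0\}$.

A path in the vehicle network makes at most $p$ visits, because each visit delivers at least one unit. Let its time labels be $\hat T_1,\dots,\hat T_k$, and put $T_a=\tau(\hat T_a+a)$. Then

$$T_a>e_{i_a},\qquad T_{a+1}-T_a>t_{i_ai_{a+1}},\qquad T_a\le l_{i_a}+p\tau<l_{i_a}+\theta.$$

The walk is therefore rationally feasible for $\mu^\theta$, and the construction in (b) yields a multiple solution for $\mu^\theta$. Applying Lemmas 4.1 and 4.3 to $\mu^\theta$ gives $\liminf w^F_n/n\ge\gamma^\theta$ almost surely. Now let $\theta\downarrow0$ and use stability and $w^F_n\le w_n^*$. For the size bound, take $p_n=\lceil(\log n)^{1/4}\rceil$. □

Stability holds under a density assumption, and it is generic in the following sense.

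**Proposition 4.5.** *(a) Suppose that a customer is a triple $(\omega',l,d)$, where $\omega'$ determines all data other than the deadline and the demand. If $(l,d)$ has a conditional density given $\omega'$, then $\mu$ is stable.*

*(b) For every $\mu$, the model $\mu^\theta$ is stable for all but countably many $\theta\ge0$.*

*Proof.* (a): Read negative demands as zero. Translations are continuous in $L^1(\mathbb R^2)$. By dominated convergence, the total variation distance $\Delta_\theta$ between the laws of $(\omega',l,d)$ and $(\omega',l+\theta,d-\theta)$ tends to zero. Couple the two samples so that each customer differs with probability $\Delta_\theta$. Then (1) gives $|\gamma-\gamma^\theta|\le\rho\Delta_\theta$.

(b): The monotone function $\theta\mapsto\gamma^\theta$ has countably many discontinuities, and $(\mu^\theta)^{\theta'}=\mu^{\theta+\theta'}$. □

The guarantee for (3) extends to a limited fleet. Let $\kappa_0$ be the limit of the expected minimum number of routes per customer, which exists by subadditivity.

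**Corollary 4.6.** *Let the fleet be limited to $K=\lceil\kappa n\rceil$ vehicles, where $\kappa>\kappa_0$. Then (3) with the additional constraint $\sum_r\lambda_r\le K$ is asymptotically exact for every $\mu$.*

*Proof.* Consider all measurable rules that produce a solution for $k$ customers, for any $k$. Associate with each rule its expected cost $a$ and its expected number $b$ of routes, both per customer. The closure $\Lambda$ of the set of pairs $(a,b)$ is convex, because rules can be applied to consecutive blocks in any rational proportion.

The function $\chi(b')=\inf\{a:(a,b)\in\Lambda,\ b\le b'\}$ is convex, nonincreasing, and finite near $\kappa$. By continuity, there are rules with $b<\kappa$ and with $a$ arbitrarily close to $\chi(\kappa)$. Applying them to blocks shows that the optimum with limited fleet is almost surely at most $\chi(\kappa)n+o(n)$.

Let $-\alpha\le0$ be a subgradient of $\chi$ at $\kappa$. Every rule satisfies $a+\alpha b\ge\chi(\kappa)+\alpha\kappa$. Add $\alpha$ to all costs $c_{0i}$. By Theorem 4.4(a), the value of (3) for these costs is at least $(\chi(\kappa)+\alpha\kappa)n-o(n)$. Subtracting $\alpha K$ gives the lower bound $\chi(\kappa)n-o(n)$ on the relaxation with limited fleet. □

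### 4.3. Comparison with Branch-and-Cut and Branch-and-Price-and-Cut

For the negative results, $Q$ is integer and the demands lie in $\{1,\dots,Q\}$. A *single-customer system* $\mathcal R$ assigns to each $d$ a set $\mathcal R_d$ that is closed under increasing coordinates and satisfies $\mathcal K_d\subseteq\mathcal R_d\subseteq\mathcal P_d$. Its relaxation uses loaded routes with integer quantities and requires $v^i\in\mathcal R_{d_i}$ for all $i$.

Let $x_{ij}$ be the flow on arc $(i,j)$ induced by $\lambda$, and let $z_i$ be the flow into customer $i$. A *capacity cut* requires a flow of at least $\lceil d(S)/Q\rceil$ out of a set $S\subseteq N$. A *2-path cut* requires a flow of at least $2$ out of a set that one vehicle cannot serve. An inequality in $x$ is *$k$-local* if there is a set of at most $k$ customers that contains an endpoint of every arc with a nonzero coefficient.

**Definition 4.7.** *An $(\mathcal R,k)$-tree is a binary branch-and-bound tree that branches on single variables $x_{ij}$ or $z_i$. Each node solves the relaxation of $\mathcal R$ together with*

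*(i) its branching constraints,*

*(ii) all capacity cuts and 2-path cuts, and*

*(iii) all $k$-local inequalities that are valid for the regular solutions satisfying (i).*

*The bound of the tree is the smallest bound at a leaf.*

These node relaxations are strong. The service-time flow constraints and connectivity cuts of Bianchessi and Irnich (2016) hold for every route, and hence for every nonnegative combination of routes. Their static inequalities are local. So are their infeasible-path and path-matching constraints on at most $k$ customers, and every valid generalization of these on at most $k$ customers.

We use one family of planar distributions. Let $v\in\mathcal R_d\setminus\mathcal K_d$ be rational. Choose $Q>d$, $h\in\{1,2\}$, and $g\in[0,1]^d$ with $g_d=1$. Costs are Euclidean distances. Travel times are distances plus a service time of $1$ at customers, and the depot opens at time $0$. There are two kinds of customers:

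(i) A *target* has demand $d$ and window $[4,4]$. All targets lie at one point at distance $1/2$ from the depot.

(ii) A *$q$-feeder*, for $1\le q<d$, has demand $Q-q$ and window $[1,1]$. It lies at distance $h/2$ from the depot and $(h-1)/2+g_q$ from the targets.

A customer is a target with probability $\pi$ and a $q$-feeder with probability $\pi v_q$, where $\pi=1/(1+\sum_{q<d}v_q)$. A direct trip costs $1$ for a target and $h$ for a feeder. Every other route visits one $q$-feeder and then one target, at cost $h+g_q$. Put

$$\bar w=v_d+\sum_{q<d}v_q(h+g_q).$$

**Lemma 4.8.** *For every $\eta>0$ there is a $\delta>0$ with the following property. Almost surely, for all large $n$, every $(\mathcal R,\delta n)$-tree with at most $2^{\delta n}$ leaves has a bound of at most $(\pi\bar w+\eta)n$.*

*Proof.* We select a leaf, construct a cheap fractional solution, and verify the constraints of that leaf.

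*Choice of the leaf.* We use a halving argument in the manner of Pudlák and Impagliazzo (2000). Call a node *live* if a regular solution satisfies its branching constraints. The root is live, and every live inner node has a live child. Descend through live nodes. Whenever both children are live, choose one with at most half of the live leaves. This happens at most $\delta n$ times.

For regular solutions, every other branching constraint on the path is implied by the earlier ones. There is thus a set $B$ of at most $\delta n$ customers such that the flows on arcs incident to $B$ determine whether a regular solution satisfies the branching constraints of the leaf.

Take a regular solution that satisfies them, and keep its routes through $B$. There are at most $Q\delta n$ such routes. Complete the demands of their other customers by direct trips. We obtain a regular solution $\sigma$ for a set $N_0$ of $O(\delta n)$ customers, at cost $O(\delta n)$. Together with any regular solution for $N\setminus N_0$, it satisfies the branching constraints of the leaf.

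*The fractional solution.* Let $b$ be a common denominator of $v$, and write $|v|=\sum_qv_q$. Deal $bv_q$ quantities of each size $q$ cyclically into $b$ multisets. Each multiset has $\lfloor|v|\rfloor$ or $\lceil|v|\rceil$ elements.

Since $v\notin\mathcal K_d$, a fraction $\beta>0$ of the multisets are *short*, meaning that their sum is less than $d$. In particular $|v|<d$. Also $|v|\ge1$, because $v\in\mathcal P_d$. Every multiset therefore has between $1$ and $d$ elements. Put $\varepsilon=\min\{\beta,\eta/2\}$.

Let $m$ be the largest multiple of $b$ for which $N\setminus N_0$ contains $m$ targets and $mv_q$ feeders of each kind $q$. Fix such customers and call them *grouped*. Almost surely $|m-\pi n|\le O(\delta n)+o(n)$. Add direct trips for the remaining $O(\delta n)+o(n)$ customers to $\sigma$.

Assign $m/b$ copies of each multiset to the grouped targets by a uniformly random bijection. Independently, assign the grouped $q$-feeders to the occurrences of $q<d$ by uniformly random bijections. Such an occurrence becomes a route that delivers $Q-q$ to its feeder and $q$ to its target. An occurrence of $d$ becomes a direct trip. A target with its routes forms a *group*.

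Let $\bar\lambda$ be the sum of $\sigma$, the expectation of these random routes, and a full direct trip of weight $\varepsilon$ to every grouped target. Let $\bar x$ be its arc flow. The visit vector of a grouped target is $v$ with $\varepsilon$ added to the last entry. Every other customer receives a cover. Thus $\bar\lambda$ satisfies the constraints of $\mathcal R$. Its cost is

$$m(\bar w+\varepsilon)+O(\delta n)+o(n).$$

Choose $\delta$ so small that, for large $n$, this cost is at most $(\pi\bar w+\eta)n$ and $\delta n\le\varepsilon m$.

*Local inequalities.* Let $|S|\le\varepsilon m$. We construct a random regular solution that contains $\sigma$ and whose expected flow equals $\bar x$ on all arcs incident to $S$.

A group that is not short has at most $d$ routes. Its deliveries to the target can therefore be reduced to positive integers with sum $d$. A short group can be repaired in two ways:

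(A) Add a direct trip to the target.

(B) Add a direct trip to one feeder of the group, which delivers all but one unit of its demand. The old route of this feeder then has room for $Q-1\ge d$ units and completes the demand of the target.

Repair (B) is available because a short group contains a feeder, and feeders have demand at least $2$.

For a short group whose target is outside $S$, use (A). Now consider a grouped target in $S$. The expected number of feeders from $S$ in its group is at most $|S|/m\le\varepsilon$, and the group is short with probability $\beta\ge\varepsilon$. Using additional randomness, choose an event of probability exactly $\varepsilon$ that implies that the group is short and that includes all cases in which it is short and contains a feeder from $S$. Use (A) on this event, and use (B) whenever the group is otherwise short.

The only repairs that touch arcs incident to $S$ are direct trips to targets in $S$. Each occurs with probability $\varepsilon$, exactly as in $\bar\lambda$. It follows that $\bar x$ satisfies all inequalities (iii) of the leaf. These include its branching constraints.

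*Capacity and 2-path cuts.* The flow out of $S$ is at least the total weight $W(S)$ of the routes that meet $S$. Routes have at most two customers, so $W(S)\ge|S|/2$. This settles the 2-path cuts with $|S|\ge4$, and the others are local.

No route joins a grouped customer to a customer of $\sigma$, and $\sigma$ satisfies its own capacity cuts. It therefore suffices to check capacity cuts for sets $S$ of grouped customers. If $|S|\le\varepsilon m$, the previous step applies.

Otherwise, let $S$ contain $s_1$ targets and $s_2$ feeders. Each target receives at least $\varepsilon d$ more than its demand. Routes of total weight at least $s_2-ds_1$ meet $S$ only in a feeder, and each delivers at most $Q-1$ to $S$. Consequently,

$$QW(S)-d(S)\ \ge\ \varepsilon ds_1+\max\{s_2-ds_1,0\}.$$

Since $s_1+s_2>\varepsilon m$, the right-hand side is at least $Q$ for large $n$. Hence $W(S)\ge\lceil d(S)/Q\rceil$, and $\bar\lambda$ is feasible at the leaf. □

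**Theorem 4.9.** *The relaxation of a single-customer system $\mathcal R$ is asymptotically exact for all integer $Q$ and all distributions with demands in $\{1,\dots,Q\}$ if and only if $\mathcal R_d=\mathcal K_d$ for all $d$.*

*If $\mathcal R_d\ne\mathcal K_d$, then for every integer $Q>d$ there are a planar distribution and a $\delta>0$ such that, almost surely for all large $n$, every $(\mathcal R,\delta n)$-tree with at most $2^{\delta n}$ leaves has a bound of at most $(1-\delta)w_n^*$.*

*Proof.* Sufficiency follows from Theorem 4.4(a). It remains to prove the second statement.

Take $v\in\mathcal R_d\setminus\mathcal K_d$. Since $\mathcal K_d$ is closed, we may increase $v$ slightly and assume that it is rational. By separation, there is a $g\ge0$ with $g^\top v<1$ and $g^\top u\ge1$ for all covers $u$. Covers are integer vectors, so replacing $g_q$ by $\min\{g_q,1\}$ preserves both properties. Then $g_d=1$. We use the distribution above with this $g$ and $h=2$.

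Let $n_f$ and $n_t$ count the feeders and the targets. We claim that $w_n^*\ge2n_f+n_t$. In any solution, a route through a $q$-feeder pays $2$ to the feeder and $g_q$ to its target, if it has one. A direct trip to a target pays $1$ to that target. A feeder with $k\ge2$ visits passes $1$ to the target of each of its routes and keeps at least $2k-k\ge2$.

Every target with a direct trip or a split feeder has now received at least $1$. Any other target is served only through unsplit feeders. Its route through a $q$-feeder delivers at most $q$, so these values $q$ form a cover. This target also receives at least $1$, which proves the claim.

It follows that $\gamma\ge\pi\big(1+2\sum_{q<d}v_q\big)=\pi\bar w+\pi(1-g^\top v)$. Apply Lemma 4.8 with $\eta=\pi(1-g^\top v)/2$, and decrease $\delta$ if necessary. □

**Theorem 4.10.** *For every distribution with demands at most $Q$ and $\gamma>0$,*

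$$\limsup_n\ w_n^*/w_n^P\le3/2\qquad\text{almost surely.}$$

*Conversely, for every $\eta>0$ there are a planar distribution with integer demands at most $Q$ and a $\delta>0$ such that, almost surely for all large $n$, every $(\mathcal P,\delta n)$-tree with at most $2^{\delta n}$ leaves has a bound of at most $(2/3+\eta)w_n^*$.*

*Proof.* The first statement follows from Proposition 3.1 and Theorem 4.4(a). It does not require integer demands.

For the second, take integers $s\ge2$ and $Q\ge2s$, and let $d=Q-1$. Let $v$ have the nonzero entries $v_{Q-s}=1$ and $v_d=(s-1)/(Q-1)$. Then $v\in\mathcal P_d$. Every cover satisfies $\sum_{q<d}u_q+2u_d\ge2$ and $v$ does not, so $v\notin\mathcal K_d$.

Choose $h=1$ and $g_q=0$ for $q<d$. Every route costs $1$, feeders have demand $s$, and $\pi=1/2$. Moreover, $\bar w=1+(s-1)/(Q-1)$.

Divide the cost of each route of a solution into $2s-1$ equal shares. A route that is the only visit to a target gives $2s-2$ shares to that target and one share to its feeder, if present. It delivers at most one unit to that feeder. Every other route gives $s-1$ shares to its target and $s$ shares to its feeder, if present.

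Each target receives at least $2s-2$ shares, and each feeder receives at least $s$. Hence

$$\gamma\ge\pi\,\frac{3s-2}{2s-1}.$$

Choosing first $s$ and then $Q$ large makes $\pi\bar w/\gamma<2/3+\eta$. Lemma 4.8 completes the proof. □

The fractional solution in this proof violates the strong minimum-number-of-vehicles inequalities of Archetti *et al.* (2011). These are the cuts (4) with $a=1/(d-1)$. The factor $3/2$ is therefore not claimed for relaxations that include them. Theorem 4.9 still applies to such relaxations, as the last example shows.

**Example 4.11.** Let $\mathcal R$ consist of all cuts (4). Take $v$ from Example 3.2, $g=(2,2,3,4,4,6)/6$, $h=2$, and $Q=7$. The proof of Theorem 4.9 gives $\gamma/(\pi\bar w)\ge60/59$. The trees of that theorem thus leave a gap linear in $n$.

The gap also survives Chvátal–Gomory cuts that combine the demand constraints of a set $S$ of at most $\delta n$ customers with positive multipliers. Since $\sigma$ satisfies such cuts on its own customers, we may assume that $S$ contains only grouped customers. Sum their individual cuts (4). Rounding jointly instead does not increase the right-hand side. It lowers the coefficient of a route by at most $1$, and only if both customers of the route lie in $S$. At each target in $S$, these routes have weight at most $|S|/m\le\varepsilon$. The additional direct trip of weight $\varepsilon$ makes up for this loss.

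## 5. Conclusions

We determined which constraints on the deliveries to single customers make path-based bounds for the SDVRPTW asymptotically exact. For independent customers with bounded data and a fixed capacity, quantity matching is always sufficient. For integer demands not exceeding the capacity, no weaker single-customer system works in all cases. Local arc inequalities, including path-matching constraints and their generalizations on few customers, cannot compensate for it.

Exponentially many route variables are not needed for this guarantee when the data are integer or the distribution is stable. A flow model of almost linear size then reaches the optimal cost up to $o(n)$, without vehicle indices or elementary routes.

The results are asymptotic and give no rate of convergence. The distributions in Section 4.3 are constructed worst cases, and those lower bounds do not cover global cuts or branching rules beyond the ones listed. We have not run computational experiments. A natural next step is to add the cover networks (5c)–(5d) to a master problem with explicit delivery quantities and to measure their effect on the benchmark instances.
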